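# Convergence of PFASST for linear problems in and between the asymptotic limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolten, Moser and Speck proved that the two-level "parallel full approximation scheme in space and time" (PFASST) converges for a fixed linear problem if the CFL number $\mu$ is very small or very large. For $L$ time-steps, $M$ Radau nodes and $k$ smoothing steps, they bound the spectral radius of its iteration matrix $\mathbf T$ by $c\mu^{1/L}$ and, for LU sweeps with $k\ge M$, by $c/\mu$. We improve the first bound to $O(\mu^k)$. For LU sweeps, invertible spatial matrices and coarsening in space only, we improve the second to $O(\mu^{-k/(M-1)})$ for every $k\ge1$. Both exponents are sharp.

We then leave the two limits, for Hermitian negative definite problems with Galerkin coarsening in space. For LU sweeps with $M=2,3$, the spectral radius is below $1/2$ for all $\mu$, $k$ and $L$. Under a spatial approximation property, our main result is
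$$\|\mathbf T^n\|\le c\Big(\theta+\frac{c}{k\mu}\Big)^n,$$
where $c$ and $\theta<1$ are independent of $n$, $k$, $\mu$, $L$ and the mesh. It holds for diagonal implicit Euler sweeps with any $M\ge2$ and for LU sweeps with $M=2,3$. A lower bound on $k\mu$ is necessary for uniform convergence, and for the two LU sweeps we determine the optimal limiting factor.

## 1. Introduction

Parallel-in-time methods are meant for computations in which parallelization in space has been exhausted. Such computations have fine meshes and many time-steps, so a convergence theory should control the dependence on both. For Parareal [1] and multigrid reduction in time, bounds of this kind are available [2, 3]. PFASST [4] is harder to analyze. It replaces exact propagators by sweeps of spectral deferred corrections (SDC, [5]), and it usually coarsens in space, so that its fine and coarse operators do not commute.

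Bolten, Moser and Speck wrote linear PFASST as a multigrid method [6] and then proved its convergence in two limits [7]. They obtained $\rho(\mathbf T)\le c\mu^{1/L}$ as $\mu\to0$. For $\mu\to\infty$ they obtained $\rho(\mathbf T)\le c/\mu$, using at least $M$ smoothing steps with the LU sweep of [8, 9], as well as norm bounds. The spatial matrix is fixed in these results, and the stiff estimates involve its inverse, so they are not uniform under mesh refinement. The range between the limits was left open. The same paper shows that convergence deteriorates if $L\to\infty$ and $\mu\to0$ together.

Later, Kremling and Speck [10] proved a rate $O(\Delta t)$ for multi-level SDC, which is the case $L=1$, for small time-steps and also for nonlinear problems. Gander, Lunet, Ruprecht and Speck [11] used generating functions to bound the error of PFASST for Dahlquist's equation, where there is no coarsening in space. For that equation, single-level step-parallel iterations were studied in [12], and amplification factors of the LU sweep are tabulated in [13]. We know of no convergence proof for PFASST with spatial coarsening that is uniform in the mesh and in the number of time-steps.

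In this paper we give such a proof for a class of parabolic problems. After fixing the notation in Section 2, we determine the sharp exponents in both limits in Section 3. From there on we assume a Hermitian dissipative problem and Galerkin coarsening in space. Section 4 proves convergence for every CFL number with a single smoothing step, for LU sweeps with $M=2,3$ and for a constant diagonal sweep with any $M$. Section 5 contains the main result, Theorem 3, which needs a spatial approximation property and a condition on the sweep. We verify this condition for LU sweeps with $M=2,3$ and for diagonal implicit Euler sweeps with any $M$.

## 2. PFASST as a two-level iteration

### 2.1. The composite collocation problem

We use the formulation of [6, 7]. Consider $u'=(\mu/\Delta t)Au$ with a normalized spatial matrix $A\in\mathbb C^{N\times N}$, and put $B=-\mu A$. For the heat equation, $\mu$ is proportional to $\Delta t/\Delta x^2$.

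Let $M\ge2$, and let $0<\tau_1<\dots<\tau_M=1$ be the Radau nodes with Lagrange polynomials $\ell_j$. The collocation matrix $Q$ has entries $\int_0^{\tau_m}\ell_j$. Its last row contains the positive weights $w_j$ of a quadrature rule that is exact up to degree $2M-2$. Let $H=\mathbf 1e_M^T\in\mathbb R^{M\times M}$, and let $E$ be the $L\times L$ lower shift matrix.

Matrices for time-steps, nodes and space act on the respective factors of $\mathbb C^L\otimes\mathbb C^M\otimes\mathbb C^N$. We omit tensor signs and identity factors. The composite collocation problem then has the matrix
$$\mathbf C=I+QB-EH .$$
A sweep is given by a real lower triangular matrix $Q_\Delta$. A tilde marks coarse quantities, with $\tilde B=-\mu\tilde A$. Interpolation $T_C^F$ and restriction $T_F^C$ act in the same way within each time-step. The iteration matrices of the smoother, the coarse-grid correction and PFASST are
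$$\mathbf T_{\rm S}=I-(I+Q_\Delta B)^{-1}\mathbf C,\qquad
\mathbf T_{\rm CGC}=I-T_C^F(I+\tilde Q_\Delta\tilde B-E\tilde H)^{-1}T_F^C\mathbf C,\qquad
\mathbf T=\mathbf T_{\rm S}^k\,\mathbf T_{\rm CGC}.$$
We speak of *coarsening in space only* if $\tilde Q_\Delta=Q_\Delta$, $T_C^F=P$ and $T_F^C=R$ for spatial matrices $P$ and $R$.

### 2.2. Assumptions and notation

For a scalar $b$, define
$$K(b)=b(I+bQ_\Delta)^{-1}(Q_\Delta-Q),\qquad g(b)=(I+bQ_\Delta)^{-1}\mathbf 1 .$$
If $Q_\Delta$ is invertible, then
$$K(b)=\big(I-(I+bQ_\Delta)^{-1}\big)Z,\qquad Z=K(\infty)=I-Q_\Delta^{-1}Q. \tag{1}$$
The *LU sweep* is defined by $Q=Q_\Delta U$ with $U$ unit upper triangular, so $Z=I-U$. The *diagonal implicit Euler sweep* has $Q_\Delta=\operatorname{diag}(\tau_1,\dots,\tau_M)$. It is called IEpar in [14].

Section 4 uses the first of the following assumptions, and Section 5 uses both.

**(V)** Coarsening is in space only. With respect to inner products on $\mathbb C^N$ and $\mathbb C^{\tilde N}$, the matrix $A$ is Hermitian negative semidefinite, $P$ is injective, $\|P\|\le1$, $R=P^*$ and $\tilde A=P^*AP$.

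**(A)** The matrix $A$ is invertible, $\|A\|\le1$, and
$$\|A^{-1}-P\tilde A^{-1}P^*\|\le c_A,\qquad \|\tilde A^{-1}(I-P^*P)\|\le c_A .$$

The first bound in (A) is the classical approximation property [15]. It holds uniformly for nested finite element spaces on quasi-uniform meshes with bounded mesh ratio, if the elliptic problem is $H^2$-regular. There $P^*P=I$ in the $L^2$ inner product.

Another example is the one-dimensional Dirichlet problem with $A=\frac14\operatorname{tridiag}(1,-2,1)$, $N=2\tilde N+1$, linear interpolation and full weighting $P^*=\frac12P^T$. Here $I-P^*P=-2\tilde A$, and $A^{-1}-P\tilde A^{-1}P^*$ is diagonal with entries $0$ and $-2$. Thus $c_A=2$ on every mesh.

We use the Euclidean norm in the time-step and node indices. The letter $c$ denotes constants that may change from line to line. We start from an elementary observation.

**Lemma 1.** *The spectrum of $\mathbf T$ does not depend on $L$. It is the spectrum of*
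$$T_1=K(B)^kV,\qquad V=I-T_C^F(I+\tilde Q_\Delta\tilde B)^{-1}T_F^C(I+QB).$$

*Proof.* All factors of $\mathbf T$ are block lower triangular in the time-step index. Their diagonal blocks are obtained by setting $E=0$. ∎

## 3. The non-stiff and the stiff limit

In this section, $A$, $\tilde A$ and the transfer operators are arbitrary but fixed, as in [7].

### 3.1. The smoother

For the LU sweep, the first column of $K(b)$ vanishes by (1). Let $\hat K(b)$ be the submatrix with rows and columns $2,\dots,M$. The existence of the factorization in the next lemma is due to Hoffmann and de Swart [16]. We need some further minors as well.

**Lemma 2.** *The LU sweep exists, $Q_\Delta$ is invertible, and there is $c_M>0$ such that*
$$\rho(K(b))^{M-1}\ge|\det\hat K(b)|=\frac{c_M|b|^{M-1}}{|\det(I+bQ_\Delta)|}$$
*for all complex $b$ for which $K(b)$ is defined.*

*Proof.* Consider the submatrix of $Q$ formed by the first $j$ rows and any $j$ columns. A real null vector gives a polynomial of degree less than $M$ that vanishes at $M-j$ nodes and has zero integral over $(\tau_{i-1},\tau_i)$ for $i\le j$, where $\tau_0=0$. This polynomial has $M$ distinct zeros, so it vanishes. All these minors are therefore nonzero. The columns $1,\dots,j$ give the factorization, and the columns $1,\dots,j-1,j+1$ give $Z_{j,j+1}\ne0$.

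The last rows of $Q_\Delta^{-1}=UQ^{-1}$ and $Q^{-1}$ agree. Hence $(Q_\Delta^{-1})_{M1}=\psi'(1)$, where $\psi$ has degree $M$, vanishes at $0,\tau_2,\dots,\tau_M$, and equals $1$ at $\tau_1$. Its zeros are simple, so $\psi'(1)\ne0$.

Let $b\neq0$ and $Y=I-(I+bQ_\Delta)^{-1}$. The last row of $Z$ vanishes, so
$$\hat K=Y[2..M;\,1..M-1]\;Z[1..M-1;\,2..M].$$
The second factor has determinant $\prod_jZ_{j,j+1}$. Since $Y^{-1}=I+(bQ_\Delta)^{-1}$, the cofactor formula shows that the first has determinant
$$\pm(Y^{-1})_{M1}\det Y=\pm\frac{\psi'(1)}{b}\,\frac{b^M\det Q_\Delta}{\det(I+bQ_\Delta)} .\qquad∎$$

### 3.2. PFASST

**Theorem 1.** *The following statements hold for all $k,L\ge1$, with $c$ independent of $\mu$, $k$ and $L$.*

*(a) For any sweeps, $\rho(\mathbf T)\le(c\mu)^k$ if $\mu$ is small enough.*

*(b) For the LU sweep, invertible $A$ and $\tilde A$, and coarsening in space only, $\rho(\mathbf T)\le(c\mu^{-1/(M-1)})^k$ if $\mu$ is large enough.*

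*(c) For the LU sweep, invertible $A$, $\tilde A$ and $\tilde Q_\Delta$, and arbitrary coarsening, $\rho(\mathbf T)=O(\mu^{-\lfloor (k-1)/(M-1)\rfloor})$ as $\mu\to\infty$ with $k$ fixed.*

*(d) In the setting of (b), suppose that $R$ annihilates an eigenvector of $A$. Then the inequalities in (a) and (b) also hold in the reverse direction, with $1/c$ in place of $c$.*

*Proof.* We use Lemma 1. As $\mu\to0$, we have $K(B)=O(\mu)$ and $V=O(1)$. This gives (a).

In the setting of (b),
$$K(B)=Z+O(1/\mu),\qquad V=I-U\,P\tilde A^{-1}RA+O(1/\mu).$$
In the node index, the first limit is strictly upper triangular and the second is upper triangular. Put $\epsilon=\mu^{-1/(M-1)}$. Conjugation by $\operatorname{diag}(\epsilon,\dots,\epsilon^M)$ multiplies block $(i,j)$ by $\epsilon^{j-i}$. Afterwards, the blocks of $K(B)$ above the diagonal are $O(\epsilon)$. Its first block column is zero, so its other blocks are $O(\epsilon^{2-M}/\mu)=O(\epsilon)$. The blocks of $V$ are $O(1+\epsilon^{1-M}/\mu)=O(1)$. This proves (b).

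Undoing the conjugation gives $K(B)^k=O(\epsilon^{k-M+1})$. The entries are rational in $\mu$, so the exponent of $1/\mu$ can be rounded up to an integer, which is $\lfloor (k-1)/(M-1)\rfloor$. Under the assumptions of (c), $V$ is still bounded, and (c) follows.

Finally, let $Av=-av$ with $v\ne0$ and $Rv=0$. Then $V$ is the identity on $\mathbb C^M\otimes v$, and $T_1$ acts there as $K(\mu a)^k$. Lemma 2 gives (d). ∎

The hypothesis of (d) holds in the one-dimensional example, with $v_j=\sin(j\pi/2)$. Part (b) improves [7, Theorem 3] even for $k=M$. It also accounts for the decay like $1/\mu$ at $k=M-1$ that was observed there for the smoother.

## 4. Between the two limits

### 4.1. The smoother

We record the LU sweeps for two and three nodes. Put $d=\det(I+bQ_\Delta)$, and let $\hat g$ consist of the entries $2,\dots,M$ of $g$. For $M=2$,
$$Q_\Delta=\begin{pmatrix}5/12&0\\3/4&2/5\end{pmatrix},\qquad d=1+\frac{49}{60}b+\frac{b^2}6,\qquad \hat K=\frac{3b}{20d},\qquad \hat g=\frac{1-b/3}{d}. \tag{2}$$
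For $M=3$,
$$Q=\begin{pmatrix}\frac{88-7\sqrt6}{360}&\frac{296-169\sqrt6}{1800}&\frac{-2+3\sqrt6}{225}\\[2pt] \frac{296+169\sqrt6}{1800}&\frac{88+7\sqrt6}{360}&\frac{-2-3\sqrt6}{225}\\[2pt] \frac{16-\sqrt6}{36}&\frac{16+\sqrt6}{36}&\frac19\end{pmatrix},\qquad
Q_\Delta=\begin{pmatrix}0.196815&0&0\\0.394424&0.423408&0\\0.376403&0.637820&0.2\end{pmatrix}.$$
Six-digit decimals stand for rounded elements of $\mathbb Q(\sqrt6)$. Every sign that we read off from them has a margin larger than the effect of rounding. With $d_0=1+0.620224\,b+b^2/12$ and $d=d_0(1+b/5)$, forward substitution gives
$$\hat K=b\begin{pmatrix}\dfrac{0.131335}{d_0}&\dfrac{0.041549+0.017553\,b}{d_0}\\[8pt] \dfrac{0.125334-0.030701\,b}{d}&\dfrac{0.088889+0.037578\,b}{d}\end{pmatrix},\qquad
\hat g=\begin{pmatrix}\dfrac{1-0.197609\,b}{d_0}\\[8pt] \dfrac{1-0.393999\,b+b^2/20}{d}\end{pmatrix}. \tag{3}$$
Absolute values and inequalities for matrices and vectors are meant entrywise.

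**Lemma 3.** *For all $b\ge0$, we have $|\hat K(b)|\le0.1$ if $M=2$, and*
$$|\hat K(b)|\le\begin{pmatrix}0.11&0.22\\0.05&0.12\end{pmatrix}\quad\text{if }M=3 .$$

*Proof.* For $M=2$, use $d/b\ge49/60+2/\sqrt6>3/2$. For $M=3$, clearing denominators leaves the polynomials
$$\begin{gathered}0.11-0.063110\,b+0.009167\,b^2,\qquad 0.22+0.094901\,b+0.000780\,b^2,\\
(0.05-0.084323\,b+0.041069\,b^2)+b^3/1200,\qquad 0.05+b\,(0.166346-0.020332\,b+b^2/1200),\\
0.12+0.009538\,b+(0.002\,b^3-0.012692\,b^2).\end{gathered}$$
The three quadratics with a negative coefficient have negative discriminant, and the last bracket exceeds $-0.08$. So all five polynomials are positive for $b\ge0$. ∎

### 4.2. PFASST

**Theorem 2.** *Assume (V). The following bounds hold for all $\mu>0$ and all $k,L\ge1$.*

*(a) For the LU sweep with $M=2$ or $M=3$,*
$$\rho(\mathbf T)\le(2+\kappa)\kappa^k<\tfrac12,$$
*where $\kappa=0.1$ or $\kappa=0.22$, respectively.*

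*(b) For any $M$ and $Q_\Delta=\gamma I$ with $\gamma>0$, we have $\rho(\mathbf T)\le\rho(I-Q/\gamma)^k$. This is less than $1$ if $\gamma$ exceeds a constant depending only on $M$.*

*Proof.* (a) By continuity of the spectral radius, we may assume that $A$ is definite. Put
$$F=\tilde B^{-1}P^*B. \tag{4}$$
In the energy norms of $\tilde B$ and $B$, the map $P$ is an isometry and $F$ is its adjoint. Both have norm one.

Write $K=K(B)$. From $I+QB=(I+Q_\Delta B)(I-K)$ we obtain $(I+QB)K=(Q_\Delta-Q)B(I-K)$. Since $P^*B=\tilde BF$, it follows that
$$VK^k=\big[K-P\,K(\tilde B)\,F\,(I-K)\big]K^{k-1}.$$
On both levels, use the seminorm $\|u_2\|$ if $M=2$ and $\max(\|u_2\|/2,\|u_3\|)$ if $M=3$, with energy norms in space. By Lemma 3, $K(B)$ and $K(\tilde B)$ are bounded by $\kappa$ in these seminorms. Hence $VK^k$ is bounded by $(2+\kappa)\kappa^k$. Vectors of seminorm zero are annihilated by $K$, so this bounds $\rho(VK^k)=\rho(T_1)$.

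(b) Triangularize $Q$. For each eigenvalue $\omega$ of $Q$, the matrix $T_1$ then has the diagonal block
$$(z\Theta)^k\big[I-P(I+\gamma\tilde B)^{-1}P^*(I+\omega B)\big],\qquad z=1-\omega/\gamma,\quad\Theta=\gamma B(I+\gamma B)^{-1}.$$
Suppose that it has an eigenvector $u$ with eigenvalue $\lambda$, where $|\lambda|>|z|^k$. Put $X=(z\Theta)^k/\lambda$, and define $y$ by
$$(I+\gamma\tilde B)y=P^*(I+\omega B)u .$$
Then $u=-(I-X)^{-1}XPy$, so $Py\ne0$. Insert this and take the inner product with $y$. Using $1+\omega b=(1+\gamma b)(1-z\vartheta)$ for $\vartheta=\gamma b/(1+\gamma b)$, we find
$$\|y\|^2-\|Py\|^2+\sum_i\nu_i(1+\gamma b_i)\frac{1-(z\vartheta_i)^{k+1}/\lambda}{1-(z\vartheta_i)^k/\lambda}=0 .$$
Here $b_i\ge0$ are the eigenvalues of $B$, and $\nu_i$ are the squared moduli of the coefficients of $Py$ in an orthonormal eigenbasis.

The numerators lie on the segment from $1$ to $1-z^{k+1}/\lambda$, and the denominators on the segment from $1$ to $1-z^k/\lambda$. Both segments lie in the open right half-plane. So the arguments of all quotients lie in an interval of length less than $\pi$ that contains $0$. Since $\|y\|\ge\|Py\|>0$, the sum cannot vanish, which is a contradiction.

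The eigenvalues of $Q$ are the reciprocals of the poles of the Radau stability function and have positive real parts [17]. This gives the last assertion. ∎

## 5. Increasing the number of time-steps and refining the mesh

The matrix $\mathbf T$ is far from normal. A small spectral radius therefore does not rule out iteration counts that grow with $L$, and we now estimate $\|\mathbf T^n\|$.

We replace $E$ by a complex number $\zeta$. If a matrix function $X(\zeta)=\sum_jX_j\zeta^j$ is holomorphic near the closed unit disc, the norm formula for block Toeplitz operators [18] gives
$$\sup_L\Big\|\sum_jE^j\otimes X_j\Big\|=\max_{|\zeta|=1}\|X(\zeta)\|. \tag{5}$$
Substituting $E$ for $\zeta$ respects products and inverses. It thus suffices to estimate symbols.

### 5.1. Admissible sweeps

Put
$$\beta=e_M^TQ_\Delta\mathbf 1,\qquad h_j(b)=e_M^TK(b)^jg(b),\qquad \sigma_\theta(b)=\sum_{j\ge0}\theta^{-j}|h_j(b)| .$$
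The number $h_j$ measures how an initial value used in one sweep affects the end value $j$ sweeps later.

For $0<\theta\le1$, we call a sweep with positive diagonal **$\theta$-admissible** if
$$|\beta-1|<\theta\beta,\qquad \rho(K(b))<\theta\ \ (0<b\le\infty),\qquad \sigma_\theta(b)<1\ \ (0<b<\infty).$$
This condition involves only $M\times M$ matrices and one real variable. We write $m=\min(b,1)$.

**Lemma 4.** *For a $\theta$-admissible sweep there are $\theta_1\in(0,\theta)$ and $c,\varepsilon>0$ such that, for all $b>0$ and $j\ge1$,*
$$\|K(b)^j\|\le c\,m\,\theta_1^j,\qquad \sigma_\theta(b)\le1-2\varepsilon m. \tag{6}$$
*A $1$-admissible sweep is $\theta$-admissible for some $\theta<1$.*

*Proof.* The function $K$ is continuous on the compact set $[0,\infty]$. Cauchy's formula on a circle of radius $\theta_1\in(\max_b\rho(K(b)),\theta)$ gives $\|K^j\|\le c\theta_1^j$. Since $\|K\|\le cm$, we gain a factor $m$ for $j\ge1$ and a factor $m^2$ for $j\ge2$.

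It follows that $\sigma_\theta$ is continuous. It tends to zero as $b\to\infty$, because $g$ does. As $b\to0$, we have $h_0=1-\beta b+O(b^2)$ and $h_1=(\beta-1)b+O(b^2)$, so
$$\sigma_\theta(b)=1-\big(\beta-|\beta-1|/\theta\big)b+O(b^2).$$
Compactness now gives (6). For a $1$-admissible sweep, $\sigma_\theta-\sigma_1\le cm\sum_{j\ge1}(\theta^{-j}-1)\theta_1^j$, which is less than $2\varepsilon m$ if $\theta$ is close to $1$. The other two conditions also persist. ∎

**Lemma 5.** *For $M=2,3$, the LU sweep is $\theta$-admissible for every $\theta\in(\theta_*,1]$, where*
$$\theta_*=1-\frac1\beta=\begin{cases}3/23,&M=2,\\0.176428\ldots,&M=3.\end{cases}$$

*Proof.* It suffices to find, for each $b>0$, a positive vector $v$ with last entry $1$ such that
$$\theta_*^{-1}|\hat K|v+|\hat g|\le v. \tag{7}$$
Indeed, (7) gives $\rho(K(b))\le\theta_*$ and, by iteration, $\sigma_{\theta_*}\le1$. It also gives $|h_0|<1$, because the last row of $\hat K$ is nonzero. Hence $\sigma_\theta<1$ for $\theta>\theta_*$. Moreover $\rho(Z)=0$.

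For $M=2$, (7) reads $\frac{23}{20}b+|1-b/3|\le d$ by (2). For the two signs, this reduces to $b^2\ge0$ and $b^2-4b+12\ge0$.

For $M=3$, the last entry of $\hat g$ is positive. With $v=(x,1)^T$ and (3), the two rows of (7) become $f\le xr$ and $|a|x\le s$, where
$$\begin{aligned}
f&=0.041549\,b+0.017553\,b^2+|0.176428-0.034864\,b|,& r&=0.176428-0.021910\,b+0.014702\,b^2,\\
a&=0.125334-0.030701\,b,& s&=0.125334-0.009812\,b+0.002940\,b^2 .
\end{aligned}$$
Both $f$ and $r$ are positive. The identities $f(0)=r(0)=\theta_*$ and $a(0)=s(0)$ are exact. The second follows from $e_M^T(Q_\Delta-Q)\mathbf 1=\beta-1=\theta_*\beta$.

For $b\le4$ we have $a>0$, and we take $x=f/r$. On this interval $rs-af$ is a polynomial with constant term zero. Its coefficients of $b,b^2,b^3,b^4$ are approximately $1.0$, $5.8$, $3.3$ and $0.43$ times $10^{-4}$. They are positive, so $ax\le s$.

For $b\ge4$ we take $x=1.7$. Then $s-1.7a=-0.087734+0.042379\,b+0.002940\,b^2>0$. The remaining requirements are that
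$$\begin{gathered}0.338403-0.062003\,b+0.002940\,b^2,\qquad 0.476356-0.113660\,b+0.007441\,b^2,\\ 0.123500-0.043932\,b+0.007441\,b^2\end{gathered}$$
be nonnegative. All three have negative discriminant. ∎

The next lemma covers every number of nodes. Its proof uses the norm identity for the Cesàro operator [19] and the test function $tu'$ familiar from discontinuous Galerkin time-stepping [20].

**Lemma 6.** *For every $M\ge2$, the diagonal implicit Euler sweep is $\theta$-admissible for some $\theta=\theta(M)<1$.*

*Proof.* We have $\beta=1$, and by Lemma 4 it suffices to prove $1$-admissibility. In this proof we identify $u\in\mathbb C^M$ with its interpolating polynomial and use the norm
$$\|u\|^2=\int_0^1|u|^2=\sum_iw_i|u(\tau_i)|^2 .$$

*Step 1: contraction.* Let $v(t)=t^{-1}\int_0^tu$. Then $Zu=u-v=tv'$, so the eigenvalues of $Z$ are $j/(j+1)$ for $0\le j<M$. Also $|u|^2=|tv'|^2+(t|v|^2)'$, and hence
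$$\|Zu\|^2=\|u\|^2-\Big|\int_0^1u\Big|^2 .$$
Put $p=b/(1+b)$. By (1), $K$ is the product of a diagonal matrix of norm $p$ and $Z$. Thus $\|K\|\le p<1$.

It remains to show $\sum_j|h_j|<1$. Put $u_j=K^jg$ and $s_j=\int_0^1u_j$. Then $\|u_{j+1}\|^2\le p^2(\|u_j\|^2-|s_j|^2)$, and we obtain
$$h_0=1-p,\qquad h_{j+1}=p(h_j-s_j),\qquad \sum_{j\ge i}p^{-2(j-i)}|s_j|^2\le\|u_i\|^2. \tag{8}$$

*Step 2: the case $p\le1/2$.* By convexity, $1-p\le g_i=(1+b\tau_i)^{-1}\le1-p\tau_i$. So $1-p\le s_0\le1-p/2$ and $|h_1|\le p^2/2$. Since $Z\mathbf 1=0$,
$$\|u_1\|\le p\,\|g-(1-p/2)\mathbf 1\|\le p^2/2 .$$
By (8) and the Cauchy–Schwarz inequality, $\sum_{j\ge1}|s_j|\le\|u_1\|/\sqrt{1-p^2}\le p^2/\sqrt3$. Summing the recursion in (8) yields
$$\sum_{j\ge1}|h_j|\le\frac{p^2/2+p^3/\sqrt3}{1-p}<p=1-h_0 .$$

*Step 3: an energy identity.* Let $|\eta|=p^{-1/2}$, $u=\sum_j\eta^ju_j$ and $h(\eta)=u(1)=\sum_jh_j\eta^j$. Put $\alpha=b(1-\eta)$. The equation $u=g+\eta Ku$ says that
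$$y(t)=(1+\alpha t)u(t)+\eta b\int_0^tu-1$$
vanishes at all nodes. This polynomial has degree at most $M$. If $\phi$ has degree less than $M$, Radau quadrature therefore gives $\int_0^1y\bar\phi'=0$. Integration by parts turns this into
$$\int_0^1\big((1+\alpha t)u'+bu\big)\bar\phi+(u(0)-1)\bar\phi(0)=0 .$$
Write $\Lambda=\int_0^1tu'\bar u$ and $J_i=\int_0^1t^i|u'|^2$. The choices $\phi=tu'$ and $\phi=u$ give
$$-b\Lambda=J_1+\bar\alpha J_2,\qquad |u(1)|^2+|u(0)-1|^2+2\operatorname{Re}(\alpha\Lambda)+2b\|u\|^2=1 .$$
Since $\|u\|^2=|u(1)|^2-2\operatorname{Re}\Lambda$, we can eliminate $\|u\|^2$ and $\Lambda$. The result is
$$(1+2b)|h(\eta)|^2+|u(0)-1|^2+2(1+\operatorname{Re}\eta)J_1+2b(1-|\eta|^2)J_2=1 .$$
Here $b(1-|\eta|^2)=-1$ and $J_2\le J_1$. Consequently
$$|h(\eta)|^2\le\frac1{1+2b}=\frac{1-p}{1+p}\qquad\text{if }\operatorname{Re}\eta\ge0. \tag{9}$$

*Step 4: the case $p>1/2$.* For smooth $f$, the Radau error is
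$$\int_0^1f-\sum_iw_if(\tau_i)=\frac{f^{(2M-1)}(\xi)}{(2M-1)!}\int_0^1(t-1)\prod_{i<M}(t-\tau_i)^2\,dt$$
with some $\xi\in[0,1]$. It is positive for $f=(1+bt)^{-2}$, so $\|g\|^2\le1-p$.

By (8), $(1-p\eta)h(\eta)=h_0-p\eta\sum_js_j\eta^j$. By Parseval's identity, the mean square of this function on $|\eta|=p^{-1/2}$ is
$$h_0^2+p\sum_jp^{-j}|s_j|^2\le(1-p)^2+p\|g\|^2\le1-p .$$
On the left half of the circle, $|1-p\eta|^2\ge1+p$. Using (9) on the right half, we get
$$\sum_jp^{-j}|h_j|^2\le\frac{1-p}{1+p}+\frac12\cdot\frac{1-p}{1+p}.$$
The Cauchy–Schwarz inequality now gives $\big(\sum_j|h_j|\big)^2\le\frac{3}{2(1+p)}<1$. ∎

### 5.2. The smoother

From now on the sweep is $\theta$-admissible with $\theta<1$. For $b>0$ and $|\zeta|\le1$, put
$$D=I-\zeta H,\qquad C=D+bQ,\qquad G=D+bQ_\Delta=(I+bQ_\Delta)(I-\zeta ge_M^T).$$
The symbol of the smoother, and that of the coarse-grid correction in the absence of coarsening, are
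$$S=K+\zeta ge_M^T,\qquad \Gamma=I-G^{-1}C=(I-\zeta ge_M^T)^{-1}K .$$
These matrices need not commute. We bound their products by a maximum argument in the spirit of chaotic relaxation [21].

**Lemma 7.** *There are $c,\varepsilon>0$, depending only on the sweep and on $\theta$, such that:*

*(i) $\|G^{-1}\|\le c/b$ and $\|\Gamma-Z\|\le c/b$.*

*(ii) Every product of $n$ factors $\Gamma$ and $l$ factors $S$, in any order, has norm at most $c\,\theta^n(1-\varepsilon m)^l$.*

*(iii) $b\,\|S^k-Z^k\|\le c/k$ for all $k\ge1$.*

*Proof.* (i) We have
$$G^{-1}=\Big(I+\frac{\zeta\,ge_M^T}{1-\zeta h_0}\Big)(I+bQ_\Delta)^{-1}.$$
By (6), its norm is at most $c/(m(1+b))\le c/b$. Moreover $\Gamma-Z=-G^{-1}DZ$.

(ii) Take $\varepsilon\le1-\theta$ in (6), so that $r=1-\varepsilon m\ge\theta$. Apply the factors one after another to $u_0$. Call the results $u_1,u_2,\dots$, and put $y_i=e_M^Tu_i$. Then $u_i=Ku_{i-1}+\zeta gv_i$, where $v_i=y_i$ for a factor $\Gamma$ and $v_i=y_{i-1}$ for a factor $S$. Hence
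$$u_i=K^iu_0+\zeta\sum_{j=0}^{i-1}K^jg\,v_{i-j}. \tag{10}$$
Give each factor $\Gamma$ the weight $\theta$ and each factor $S$ the weight $r$. Let $\omega_i$ be the product of the first $i$ weights, and put $Y=\max_{0\le i\le n+l}|y_i|/\omega_i$. Then $|v_i|\le Y\omega_i/r$ and $\omega_{i-j}\le\theta^{-j}\omega_i$. For $i\ge1$, (10) and (6) give
$$|y_i|/\omega_i\le cm\|u_0\|+Y\sigma_\theta/r\le cm\|u_0\|+(1-\varepsilon m)Y .$$
Evaluating this where the maximum is attained, we find $Y\le\max(1,c/\varepsilon)\|u_0\|$. Inserting this in (10) gives $\|u_i\|\le c\,\omega_i\|u_0\|$.

(iii) By (6), $\|Z^k\|\le c\theta_1^k$. For $b\le1$, use also $b\|S^k\|\le cbe^{-\varepsilon kb}\le c/k$. For $b\ge1$, we have $\|S-Z\|\le c/b$, and
$$S^k-Z^k=\sum_{j<k}S^j(S-Z)Z^{k-1-j}$$
gives $b\|S^k-Z^k\|\le ck(1-\varepsilon)^{k-1}\le c/k$. ∎

Part (iii) takes the place of the smoothing property. Its weight is the spatial operator instead of $\mathbf C$, and it needs no damping.

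### 5.3. The coarse-grid correction

Assume (V) and (A). Constants may now also depend on $c_A$. We write $C,G,S,\Gamma$ for the functions above evaluated at $B$, and $\tilde G$ for $G$ evaluated at $\tilde B$. Both $B$ and $\tilde B$ are Hermitian positive definite, so Lemma 7 carries over by the spectral theorem. The coarse-grid correction has the symbol $T_{\rm CGC}=I-P\tilde G^{-1}P^*C$.

**Lemma 8.** *Let $\mathcal E=I-P\tilde G^{-1}P^*G$ and $W=\tilde G^{-1}P^*C$. Then*
$$T_{\rm CGC}=\Gamma+\mathcal E(I-\Gamma)=I-PW,$$
*and*
$$\|\mathcal E\|+\|W\|\le c,\qquad \|\mathcal EB^{-1}\|\le c/\mu,\qquad \|\mathcal EP\|\le c/\mu .$$

*Proof.* The identities follow from $C=G(I-\Gamma)$. With $F$ from (4), we have $P^*G=\tilde GF+D(P^*-F)$. Therefore
$$\mathcal E=(I-PF)+P\tilde G^{-1}D(F-P^*),\qquad W=\big[F+\tilde G^{-1}D(P^*-F)\big](I-\Gamma).$$
By Lemma 7(i), $\tilde G^{-1}\tilde B$ and $\tilde G^{-1}D=I-\tilde G^{-1}\tilde BQ_\Delta$ are bounded. By (A), the matrices
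$$\begin{aligned}(I-PF)B^{-1}&=B^{-1}-P\tilde B^{-1}P^*,\\ (F-P^*)B^{-1}&=(I-P^*P)\tilde B^{-1}P^*-P^*(B^{-1}-P\tilde B^{-1}P^*)\end{aligned}$$
have norms at most $c_A/\mu$ and $2c_A/\mu$. This bounds $\mathcal EB^{-1}$. Since $\|B\|\le\mu$, it also bounds $\mathcal E$, $F$ and $W$. Finally, $FP=I$ gives
$$\mathcal EP=P(\tilde G^{-1}\tilde B)\,D\,\tilde B^{-1}(I-P^*P),$$
which has norm at most $c/\mu$. ∎

### 5.4. PFASST

The error $\mathcal E$ caused by coarsening is not small. By Lemma 8, however, it is small on non-stiff modes and on the range of $P$. In a product, a smoother to the right of $\mathcal E$ can therefore be replaced by its stiff limit $Z$, and a coarse-grid correction by the identity. This leads to the main result.

**Theorem 3.** *Assume (V) and (A), and let the sweep be $\theta$-admissible with $\theta<1$. Then there is a constant $c$, depending only on the sweep, $\theta$ and $c_A$, such that*
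$$\|\mathbf T^n\|\le c\Big(\theta+\frac{c}{k\mu}\Big)^n$$
*for all $\mu>0$ and all $n,k,L\ge1$. This applies to the LU sweep with $M=2,3$ and any $\theta\in(\theta_*,1)$. It also applies to the diagonal implicit Euler sweep with any $M\ge2$ and some $\theta(M)<1$.*

*Proof.* Fix $|\zeta|\le1$ and put
$$\delta=\frac1{k\mu},\qquad T'=T_{\rm CGC}S^k,\qquad T_0=\Gamma S^k,\qquad X_j=(I-Z)Z^{kj}.$$
Lemma 7(ii) and the bound $\|Z^j\|\le c\theta_1^j$ give
$$\|T_0^n\|\le c\theta^n,\qquad \sum_{j\ge1}\theta^{-j}\|X_j\|\le c\theta_1^k\le c/k. \tag{11}$$

By Lemma 8, $T'=T_0+\mathcal EX_1+R_0$ with
$$R_0=(\mathcal EB^{-1})\,B\big[(I-\Gamma)(S^k-Z^k)-(\Gamma-Z)Z^k\big].$$
Lemmas 7 and 8 give $\|R_0\|\le c\delta$.

The matrices $X_j$ act only on the nodes, so they commute with $B$ and $P$. Using $T_{\rm CGC}=I-PW$, we obtain $\mathcal EX_jT'=\mathcal EX_{j+1}+R_j$ for $j\ge1$, with
$$R_j=(\mathcal EB^{-1})X_j\,B(S^k-Z^k)-(\mathcal EP)X_jWS^k,\qquad \|R_j\|\le c\|X_j\|/\mu .$$

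We compare $(T')^n$ with
$$\Phi_n=T_0^n+\sum_{j=1}^nT_0^{n-j}\mathcal EX_j,\qquad \Phi_0=I .$$
The two identities above show that $\Phi_nT'-\Phi_{n+1}=\sum_{j=0}^nT_0^{n-j}R_j$. By (11),
$$\|\Phi_n\|\le c\theta^n,\qquad \|\Phi_nT'-\Phi_{n+1}\|\le c\delta\theta^n .$$
Now use the telescoping identity
$$(T')^n=\Phi_n+\sum_{j=0}^{n-1}(\Phi_jT'-\Phi_{j+1})(T')^{n-1-j}.$$
The numbers $t_n=\theta^{-n}\|(T')^n\|$ thus satisfy $t_n\le c+c\delta\sum_{i<n}t_i$. By induction, $t_n\le c(1+c\delta)^n$.

The symbol of $\mathbf T^n$ is $S^k(T')^{n-1}T_{\rm CGC}$, and its outer factors are bounded. The estimate follows from (5). Lemmas 5 and 6 give the two applications. ∎

For each $q\in(\theta,1)$, we therefore have $\|\mathbf T^n\|\le cq^n$ as soon as $k\mu\ge c/(q-\theta)$. In particular, one smoothing step suffices above a fixed CFL number. A lower bound on $\Delta t/\Delta x^2$ as a condition for spatial coarsening is known from space-time multigrid [22]. The next theorem shows that the condition on $k\mu$ cannot be dropped, which quantifies the deterioration found in [7, Theorem 6]. It also shows that $\theta_*$ cannot be lowered.

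**Theorem 4.** *Under the assumptions of Theorem 3, fix $k$ and $\mu$. Suppose that $\|\mathbf T^n\|\le c_0q^n$ for all $n\ge0$ and all $L$, where $q<1$.*

*(a) If $\tilde N<N$, then $k\mu\ge(1-q)/(c\,c_0)$, where $c$ depends only on the sweep.*

*(b) Suppose that the bound holds with the same $c_0$, $q$ and $c_A$ for a sequence of problems in which the smallest eigenvalue of $-A$ tends to zero. Then $q\ge|\beta-1|/\beta$.*

*Proof.* Let $T=S^kT_{\rm CGC}$. By (5) and the Neumann series,
$$\|x\|\le\frac{c_0}{|\lambda|-q}\,\|Tx-\lambda x\|\qquad\text{for all $x$, }|\zeta|=1\text{ and }|\lambda|>q. \tag{12}$$

(a) Since $c_0\ge1$, we may assume $\mu\le1$. Take $\zeta=-1$ and $x=\mathbf 1\otimes v$ with $v\ne0$ and $P^*v=0$. Then $D=I+H$ is invertible, so $G(b)^{-1}$ is bounded on $[0,1]$. Also $P^*Cx=QP^*Bx$. Hence $\|T_{\rm CGC}x-x\|\le c\mu\|x\|$.

Next, $\|Sx+x\|\le c\mu\|x\|$, and the powers of $S$ are bounded. It follows that $\|Tx-(-1)^kx\|\le ck\mu\|x\|$, and (12) gives the claim.

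(b) Take $\zeta=1$ and $x=\mathbf 1\otimes v$, where $\|v\|=1$, $Bv=bv$ and $b\to0$ along the sequence. Then
$$\Gamma(b)\mathbf 1=K(b)\mathbf 1+\frac{e_M^TK(b)\mathbf 1}{1-h_0(b)}\,g(b)\ \longrightarrow\ \frac{\beta-1}{\beta}\,\mathbf 1,\qquad S(b)^k\mathbf 1\to\mathbf 1 .$$
By Lemma 8, $\|\mathcal E(I-\Gamma)x\|\le cb/\mu\to0$. Thus $\|Tx-\lambda x\|\to0$ for $\lambda=(\beta-1)/\beta$. By (12), this is impossible if $|\lambda|>q$. ∎

## 6. Summary and discussion

The spectral radius of two-level PFASST does not depend on the number of time-steps. For LU sweeps, invertible spatial matrices and coarsening in space only, Theorem 1 gives its sharp orders $\mu^k$ and $\mu^{-k/(M-1)}$ in the two limits, without the requirement $k\ge M$. For Hermitian dissipative problems with Galerkin coarsening, Theorem 2 covers all CFL numbers, for LU sweeps with two or three nodes and for a constant diagonal sweep with any number of nodes.

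If the approximation property also holds and the sweep is admissible, Theorems 3 and 4 show that uniform convergence is governed by $k\mu$. For the heat equation this separates two ways of adding time-steps. If $\Delta t\to0$ on a fixed mesh, then $\mu\to0$, and no fixed $k$ gives a rate that is uniform in $\mu$ and $L$. This is consistent with the growing iteration counts reported in [7]. If the mesh is refined with $\Delta x$ proportional to $\Delta t$, then $\mu\to\infty$. On sufficiently fine meshes, a single smoothing step then reduces the error by a given factor in a bounded number of iterations, however large $L$ is. For LU sweeps, the best factor valid for all meshes and all $L$ tends, as $k\mu\to\infty$, to $3/23$ for $M=2$ and to $0.1764\ldots$ for $M=3$.

Several questions remain open. We have not verified admissibility of the LU sweep for $M\ge4$, so Theorem 3 is conditional there. For the diagonal implicit Euler sweep, admissibility forces $\theta(M)>1-1/M$, so the bound weakens as $M$ grows. We have not computed the constant $c$ in Theorem 3. Advection problems, non-Galerkin coarse matrices and coarsening of the nodes are covered only by the corresponding parts of Theorem 1.
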